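\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Rb}{\overline R}
\newcommand{\Rh}{\hat{\overline R}}
\newcommand{\Rs}{R^{\sharp}}
\newcommand{\cE}{\mathcal E}
\newcommand{\err}{\operatorname{err}}
\newcommand{\lab}{\operatorname{lab}}
\allowdisplaybreaks

\title{The Minimax Rate of Confounding-Robust Policy Improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much observational data is needed to learn a treatment policy that is robust to unobserved confounding. Kallus and Zhou proved that their estimate of worst-case regret converges uniformly at rate $n^{-1/2}$, with a factor $\Gamma\nu^{-2}$ in the sensitivity parameter $\Gamma$ and the overlap $\nu$. For $m$ treatments and policy classes of VC-major dimension $v\ge m$, we show that the minimax rate is, up to universal constants,
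\[
\min\Big\{s,\ \sqrt{\kappa\, s\, v\log(m\Gamma)/(\nu n)}\Big\},\qquad \kappa\asymp\min(\Gamma^2,\Gamma/\nu),\quad s=\min(m,\kappa).
\]
Their method attains this rate under their assumptions, and no learner with values in the policy class improves on it, even in the logarithm. For unknown propensities we give a doubly robust version whose bias is a product of two errors, and we show that this product cannot be avoided. Finally, we give one learner that competes at once with their criterion and with the sharp criterion of later work. Its sampling error grows with $\Gamma$ only as $\sqrt{\Gamma\log\Gamma}$.
\end{abstract}

\section{Introduction}

Treatment rules in medicine and public policy are often learned from records of past decisions. Those decisions may have used information that was never recorded, so a rule that looks beneficial in the data can be harmful in use. \citet{KZ} address this by bounding the hidden influence on the odds of treatment by a factor $\Gamma$, and then minimizing the worst-case regret against a baseline policy.

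Their main theorem says that the estimated worst-case regret converges to its population value uniformly over the policy class $\Pi$. With $m$ treatments, propensities at least $\nu$, outcomes in $[-1,1]$ and $\Gamma\ge2$, their bound at confidence $1-\delta$ has order
\begin{equation}\label{eq:KZ}
\frac{\Gamma}{\nu^{2}}\,(K^\Pi+m)\sqrt{\frac{\log(m/\delta)}{n}},
\end{equation}
where $K^\Pi$ is an unspecified function of the VC-major dimension. An analyst typically raises $\Gamma$ until the evidence of improvement disappears, so it matters how fast sampling error grows with $\Gamma$ and with poor overlap. The bound \eqref{eq:KZ} comes with no lower bound. In addition, errors in estimated propensities enter it at first order, and its authors leave a multiplicative bias bound as an open problem.

We make three contributions. First, we replace \eqref{eq:KZ}, for the same estimator and under the same assumptions, by a bound that is explicit in every parameter (Theorem~\ref{thm:upper}). We match it by a lower bound up to a universal constant whenever the dimension is at least $m$ (Theorem~\ref{thm:lower}). Second, we prove the multiplicative bias bound and show that its coefficient is optimal (Theorem~\ref{thm:dr} and Proposition~\ref{prop:drlower}). Third, we turn to the sharp criterion used in later work, which requires estimates of conditional quantiles. We give a learner that competes with the sharp optimum when these estimates are good, and with the optimum of Kallus and Zhou however bad they are. Its sampling error is optimal up to a logarithmic factor in $\Gamma$, again for dimension at least $m$ (Theorem~\ref{thm:sharp} and Proposition~\ref{prop:sharplower}). All proofs are in the appendix.

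\section{Problem Statement and Notation}

We observe $n$ independent copies of $(X,T,Y)$, with covariates $X\in\mathcal X$, a treatment $T\in\{0,\dots,m-1\}$ for some $m\ge2$, and a loss $Y=Y(T)$. Write $I_t=\ind\{T=t\}$. The nominal propensity is $e_t(x)=\Pb(T=t\mid X=x)$, and $o_t=1/e_t-1$. Sample averages are denoted by $\E_n$, and $z_\pm=\max(\pm z,0)$. The letters $c,C$ denote positive universal constants that may change between occurrences.

A policy gives probabilities $\pi(t\mid x)$ over treatments. Given a baseline $\pi_0$, put
\[
d^\pi(t,x)=\pi(t\mid x)-\pi_0(t\mid x),\qquad r^\pi(t,x,y)=d^\pi(t,x)\,y .
\]
The regret of $\pi$ is $R(\pi)=\sum_t\E[d^\pi(t,X)Y(t)]=\E[W^*r^\pi]$, where $W^*(t,x,y)=1/\Pb(T=t\mid X=x,Y(t)=y)$ is unknown. The marginal sensitivity model of \citet{Tan06}, with $\Gamma\ge1$, asserts that $W^*$ belongs to
\[
\mathcal W=\{W:\ a_t(x)\le W(t,x,y)\le b_t(x)\},\qquad a_t=1+o_t/\Gamma,\quad b_t=1+\Gamma o_t .
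\]
To set measurability aside we take $\Pi$ countable. We assume that minimizers over $\Pi$ exist; otherwise the optimization tolerance is added to the bounds.

\section{Related Work}

\textbf{Policy learning under unconfoundedness.} For $\Gamma=1$ and two treatments, \citet{KT} show that $\sqrt{v/n}$ is the minimax rate. \citet{AW} attain it with estimated propensities by using doubly robust scores.

\textbf{Sensitivity analysis.} The criterion of \citet{KZ} builds on the normalized bounds of \citet{AL} and \citet{ZSB}. It is a sum of weighted expectiles, and \citet{Yad} use a similar estimating equation in Rosenbaum's model. \citet{DG} show that normalized bounds are conservative and derive sharp bounds from conditional quantiles. \citet{DGK} and \citet{Tan22} give doubly robust scores that stay valid when the quantiles are wrong. We borrow this duality and the form of these scores. As in \citet{KMWZ}, one estimated conditional distribution supplies a continuum of regressions.

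\textbf{Policy learning with sharp bounds.} \citet{IHK} prove consistency. \citet{Hess} give an efficient estimator and a generalization bound that is linear in $\Gamma$. \citet{JXZZ} prove asymptotic regret bounds for two treatments, assuming bounded outcome densities and nuisance errors of order $o_P(n^{-1/4})$. These results concern a different criterion from \eqref{eq:KZ}, and we know of no earlier lower bound that tracks $\Gamma$ for either criterion. Our Theorem~\ref{thm:sharp} holds for every $n$ and $m$, needs no density, and keeps a guarantee when the quantile estimates are inconsistent.

\textbf{Proof techniques.} We combine localization \citep{BBM} with the level-set representation of VC-major classes \citep{Dud,Bar}. The closest use of localization that we know is by \citet{BM}. They obtain square-root dependence on the tail level in average value-at-risk welfare maximization, optimal up to logarithms. The logarithm in our lower bound is analogous to the one \citet{HLZ} found for proper classification. Our other lower bounds adapt moment matching \citep{LNS,CL} and the mixtures used to show that product biases are necessary \citep{RTLV,BKW,JS}.

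\section{Robust criteria and their estimators}

\subsection{The normalized worst-case regret}

The criterion of \citet{KZ} is
\[
\Rb(\pi)=\sum_{t=0}^{m-1}\lambda_t^\pi,\qquad \lambda_t^\pi=\sup_{W\in\mathcal W}\frac{\E[I_tWr^\pi]}{\E[I_tW]} .
\]
Their estimator $\Rh(\pi)$ replaces $\E$ by $\E_n$; a treatment with no observations contributes zero. Their policy $\hat\pi$ minimizes $\Rh$ over $\Pi$.

For a function $g(t,x,y)$ let $\Theta_t(g)=\E[I_to_tg]$. Our analysis uses the fact that $\lambda_t^\pi$ is the root of
\begin{equation}\label{eq:Psi}
\Psi_t^\pi(\lambda)=\E[I_t(r^\pi-\lambda)]+\Gamma\,\Theta_t\big((r^\pi-\lambda)_+\big)-\Gamma^{-1}\Theta_t\big((r^\pi-\lambda)_-\big).
\end{equation}

\subsection{A doubly robust estimator}

Let $F_t(\cdot\mid x)$ be the law of $Y$ given $X=x$ and $T=t$, and write $F_tg(x)=\int g(t,x,y)F_t(dy\mid x)$. Suppose that estimates $\hat e_t$ and $\hat F_t$ were fitted on a separate sample, so that we may treat them as fixed. With $\hat o_t=1/\hat e_t-1$, define
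\begin{equation}\label{eq:Theta}
\hat\Theta_t(g)=\E_n\big[I_t\hat o_t\,(g-\hat F_tg)+(1-I_t)\hat F_tg\big].
\end{equation}
Let $\hat\Psi_t^\pi$ be \eqref{eq:Psi} with $\E_n,\hat\Theta_t$ in place of $\E,\Theta_t$. This function need not be monotone. We therefore take any minimizer of $|\hat\Psi^\pi_t|$ on $[-B,B]$, where $B$ bounds the outcomes, and let $\hat R^{\rm dr}(\pi)$ be the sum of these minimizers over $t$.

\subsection{The sharp worst-case regret}

The true weights also satisfy conditional moment restrictions. Imposing them gives
\[
\Rs(\pi)=\sup\big\{\E[Wr^\pi]:\ W\in\mathcal W,\ \E[I_tW\mid X]=1\text{ for all }t\big\},
\]
which for two treatments is the sharp bound of \citet{DG}. Under the sensitivity model, $R\le\Rs\le\Rb$. For a threshold $q(t,x)$, put
\[
U(\pi,q)=\sum_t\Big\{\E[I_tr^\pi]+\Theta_t(r^\pi)+\Theta_t\big(\varphi(r^\pi-q)\big)\Big\},\qquad \varphi(z)=(\Gamma-1)z_++(1-\Gamma^{-1})z_- .
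\]
Every $q$ gives $U(\pi,q)\ge\Rs(\pi)$ (Lemma~\ref{lem:dual}).

Let $Q_t^+(x)$ and $Q_t^-(x)$ be quantiles of $F_t(\cdot\mid x)$ at levels $\Gamma/(1+\Gamma)$ and $1/(1+\Gamma)$. Let $\hat Q_t^\pm$ be arbitrary fixed estimates with values in $[-B,B]$, and define
\[
\hat q^\pi=d^\pi_+\hat Q^+-d^\pi_-\hat Q^-,\qquad \Delta(\pi)=U(\pi,\hat q^\pi)-\Rs(\pi).
\]
The quantity $\Delta$ is an excess quantile loss. It vanishes for exact quantiles, and it is at most quadratic in their error when $Y$ has a bounded conditional density.

Call $(\pi,q)$ \emph{admissible} if $\pi\in\Pi$ and either $q=\hat q^\pi$ or $q(t,x)=\lambda_t$ for some $\lambda\in[-B,B]^m$. Let $\hat U$ be $U$ with $\E_n,\hat\Theta_t$ in place of $\E,\Theta_t$. Our last learner is the pair $(\tilde\pi,\tilde q)$ that minimizes $\hat U$ over admissible pairs.

\section{Analysis and minimax rates}

\begin{assumption}[Bounded outcomes]\label{a1} $|Y|\le B$.\end{assumption}
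\begin{assumption}[Overlap]\label{a2} $e_t(x)\ge\nu>0$ for all $t,x$. In particular $\nu\le1/m$.\end{assumption}
\begin{assumption}[VC-major dimension]\label{a3} The sets $\{(t,x):\pi(t\mid x)>u\}$, for $\pi\in\Pi$ and $u\in\mathbb R$, form a class of VC dimension at most $v$.\end{assumption}

These are the assumptions of \citet{KZ}, except that they impose overlap on the true propensities, which is stronger. The distributions in our lower bounds can be realized without confounding, so they satisfy the stronger version too. Define
\[
\alpha=\nu+\frac{1-\nu}{\Gamma},\qquad \beta=\nu+(1-\nu)\Gamma,\qquad \kappa=\frac\beta\alpha,\qquad s=\min(m,\kappa),\qquad \ell=\log(m\Gamma).
\]
Since $\nu\le1/2$, we have $\kappa\ge\Gamma$ and $\frac14\min(\Gamma^2,\Gamma/\nu)\le\kappa\le\min(\Gamma^2,\Gamma/\nu)$. For $\delta\in(0,1)$ let
\[
D=(v+m)\ell+\log(1/\delta),\qquad \rho_n=\min\Big\{s,\sqrt{\frac{\kappa sD}{\nu n}}\Big\}.
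\]

\subsection{Uniform convergence}

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose Assumptions~\ref{a1}--\ref{a3} hold and the propensities are known. For every $n$, with probability at least $1-\delta$,
\[
\Rb(\hat\pi)\le\inf_{\pi\in\Pi}\Rb(\pi)+CB\rho_n .
\]
If $\nu ns\ge C\kappa D$, then on the same event $\sup_{\pi\in\Pi}|\Rh(\pi)-\Rb(\pi)|\le CB\rho_n$.
\end{theorem}

The condition on $n$ excludes only the range where $B\rho_n$ is comparable to the trivial bound $|\Rb|\le2Bs$. To compare with \eqref{eq:KZ}, note that
\[
\rho_n\le\min\Big\{\frac{\Gamma}{\sqrt\nu},\frac{\sqrt\Gamma}{\nu}\Big\}\sqrt{\frac{mD}{n}} .
\]
For fixed $\Gamma$, the required sample size thus falls from order $\nu^{-4}$ to $\nu^{-1}$. For fixed $\nu$, it falls from order $\Gamma^2$ to $\Gamma\log\Gamma$. Under the sensitivity model, the second statement also gives the improvement guarantee $R(\hat\pi)\le\Rh(\hat\pi)+CB\rho_n$.

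The gain has a simple source. At the root of \eqref{eq:Psi}, the heavily weighted losses above $\lambda$ exactly balance the lightly weighted losses below it. The estimating function therefore has a small mean absolute value although its range is large.

\subsection{Matching lower bounds}

Fix $m,v\ge2$, $\Gamma\ge1$, $\nu\le1/m$, $n\ge1$ and $\delta\le1/10$. A \emph{learner} is a possibly randomized map from the data to $\Pi$. Call $\rho$ \emph{unavoidable} if there are a baseline, a class satisfying Assumption~\ref{a3}, and known propensities with the following property. For every learner $\check\pi$, some distribution satisfying Assumptions~\ref{a1} and~\ref{a2} has
\[
\Pb\Big(\Rb(\check\pi)-\inf_{\pi\in\Pi}\Rb(\pi)\ge B\rho\Big)\ge\delta .
\]

\begin{theorem}[Lower bound]\label{thm:lower}
(i) The quantity
\[
c\min\Big\{s,\sqrt{\kappa s\,\{v\ell+\log(1/\delta)\}/(\nu n)}\Big\}
\]
is unavoidable. In particular, $c\rho_n$ is unavoidable whenever $v\ge m$. For $m=2$ the class can be chosen to contain the baseline.

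(ii) If $\Gamma\ge2$, then $c\rho_n/\ell$ is unavoidable for every $v\ge2$.
\end{theorem}

The condition $v\ge m$ covers every $v\ge 2$ when there are two treatments. It is also the natural regime for classes with separate parameters for each treatment. Part (ii) shows that, once $\Gamma\ge2$, the term $m$ in $D$ is needed up to logarithms even for very small classes.

Minimizing any estimate of $\Rb$ yields a learner whose excess is at most twice the uniform estimation error. Hence the same lower bounds, halved, apply to the uniform error of \emph{every} estimator of $\Rb$.

\subsection{Estimated propensities}

Assume $\hat e_t\in[\nu,1]$ and that $\hat F_t(\cdot\mid x)$ is supported on $[-B,B]$. With $W_1$ the Wasserstein distance, put $\zeta_t=|e_t/\hat e_t-1|$ and $\omega_t(x)=W_1(F_t(\cdot\mid x),\hat F_t(\cdot\mid x))/B$. The first-order and product errors are
\[
\cE_1=\sum_t\E[\zeta_t(X)+\omega_t(X)],\qquad \cE_2=\E\max_t\zeta_t(X)\omega_t(X).
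\]

\begin{theorem}[Multiplicative bias]\label{thm:dr}
Suppose Assumptions~\ref{a1}--\ref{a3} hold and $\nu ns\ge C\kappa D$. With probability at least $1-\delta$,
\[
\sup_{\pi\in\Pi}|\hat R^{\rm dr}(\pi)-\Rb(\pi)|\le CB\sqrt{\frac{\kappa(s+\kappa\cE_1)D}{\nu n}}+CB\kappa\cE_2 .
\]
The minimizer of $\hat R^{\rm dr}$ over $\Pi$ is then within twice this amount of $\inf_\Pi\Rb$.
\end{theorem}

Once $\kappa\cE_1\le1$, the bound is $CB(\rho_n+\kappa\cE_2)$. Nuisance errors of order $n^{-1/4}$ in $L^2$ therefore preserve the root-$n$ rate, for continuous and discrete outcomes alike. Without further knowledge of the nuisances, the product term cannot be reduced.

\begin{proposition}\label{prop:drlower}
Let $m=2$, $\nu\le1/4$, $\Gamma\ge1$ and $\zeta,\omega\in(0,1/2]$. There are a baseline, a class of two policies, and estimates $\hat e,\hat F$ such that the following holds. For every $n$ and every learner, some distribution satisfies Assumptions~\ref{a1} and~\ref{a2} and
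\[
\zeta_t\le\zeta,\qquad \omega_t\le\omega,\qquad \kappa\cE_1\le1,\qquad \kappa\cE_2\le\zeta\omega,
\]
and under it the learner's excess in $\Rb$ is at least $cB\zeta\omega$ with probability at least $1/4$.
\end{proposition}

\subsection{Competing with both criteria}

The purpose of $\Rb$ is to control the true regret, and $\Rs$ does this at least as well. If performance is measured by $\Rs$, the benchmark $\inf_\Pi\Rb$ can be reached at a smaller statistical cost.

\begin{theorem}\label{thm:sharp}
Suppose Assumptions~\ref{a1}--\ref{a3} hold and $\pi_0\in\Pi$. For every $n$, with probability at least $1-\delta$,
\[
\Rs(\tilde\pi)\le\inf_{\pi\in\Pi}\min\big\{\Rb(\pi),\ \Rs(\pi)+\Delta(\pi)\big\}+CB\sqrt{\frac{\Gamma(1+\Gamma\cE_1)D}{\nu n}}+CB\Gamma\cE_2 .
\]
With known propensities one may use $\hat\Theta_t(g)=\E_n[I_to_tg]$ in place of \eqref{eq:Theta}, and the bound holds with $\cE_1=\cE_2=0$.
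\end{theorem}

Thus $\kappa s$ is replaced by $\Gamma$, and nothing is assumed about the quality of the quantile estimates. When $v\ge m$, the next result shows that the sampling term is optimal up to the factor $\sqrt{\log(m\Gamma)/\log m}$.

\begin{proposition}\label{prop:sharplower}
With $\Rs$ in place of $\Rb$, the quantity $c\min\{1,\sqrt{\Gamma\{v\log m+\log(1/\delta)\}/(\nu n)}\}$ is unavoidable, even if $\pi_0\in\Pi$ and the exact quantiles are known.
\end{proposition}

\section{Conclusion}

The estimator of Kallus and Zhou is considerably more accurate than its original analysis showed, and for $v\ge m$ it is minimax optimal in all parameters at once. The same argument handles estimated propensities and the sharp criterion.

Some gaps remain. For $v<m$ our bounds agree only up to a logarithm, and only for $\Gamma\ge2$. The lower bounds concern learners that return a member of $\Pi$, and other learners might avoid part of the logarithm. For $m>2$ the hard class in Theorem~\ref{thm:lower} omits the baseline, so including it might improve the dependence of the regret on $m$. We have not treated budgeted uncertainty sets.

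\appendix

\section{Proofs for the structure of the criteria}

By scaling we take $B=1$ throughout the appendix. Let $A_t=\E[I_ta_t]$. We repeatedly use
\begin{equation}\label{eq:basic}
\alpha\le e_ta_t\le1\le e_tb_t\le\beta,\qquad a_t\le\frac\alpha\nu,\qquad b_t\le\frac\beta\nu,\qquad A_t\ge\alpha,\qquad \sum_t|d^\pi(t,x)|\le2 .
\end{equation}
Put $\psi_t^\pi(\lambda)=I_t\{b_t(r^\pi-\lambda)_+-a_t(r^\pi-\lambda)_-\}$, so that $\Psi^\pi_t=\E\psi_t^\pi$.

\begin{lemma}\label{lem:root}
(i) The unique root of $\Psi_t^\pi$ is $\lambda_t^\pi\in[-1,1]$, and $|\lambda-\lambda_t^\pi|\le|\Psi_t^\pi(\lambda)|/A_t$ for all $\lambda$. The same holds with $\E_n$ in place of $\E$ if treatment $t$ is observed.

(ii) $|\Rb(\pi)|\le2s$ and $\sum_t\E|\psi_t^\pi(\lambda_t^\pi)|/A_t\le4s$.
\end{lemma}

\begin{proof}
(i) Pointwise maximization gives $\Psi_t^\pi(\lambda)=\max_{W\in\mathcal W}\E[I_tW(r^\pi-\lambda)]$. So $\Psi_t^\pi(\lambda)\le0$ exactly when $\lambda\ge\lambda_t^\pi$. Also $\psi_t^\pi$ is Lipschitz in $\lambda$ with slope at most $-I_ta_t$. These facts give the claims, under either measure.

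(ii) Let $p_t=\E|d^\pi(t,X)|$, so that $\sum_tp_t\le2$. By \eqref{eq:basic}, $|\lambda_t^\pi|\le\min(1,\kappa p_t)$, which gives the first bound. At the root,
\[
\E|\psi_t^\pi(\lambda_t^\pi)|=2\E[I_tb_t(r^\pi-\lambda_t^\pi)_+]=2\E[I_ta_t(r^\pi-\lambda_t^\pi)_-].
\]
The last expression is at most $4A_t$. If $\lambda_t^\pi\ge0$, the middle one is at most $2\beta p_t$. Otherwise the last one is at most $2p_t\le2\beta p_t$. Hence the $t$th summand is at most $\min(4,2\kappa p_t)$, and the sum is at most $4s$.
\end{proof}

The next lemma is the duality of \citet{DG} and \citet{DGK} in our notation.

\begin{lemma}\label{lem:dual}
We have $\Rs(\pi)\le U(\pi,q)$ for every bounded $q$. The choice $q(t,x)=\lambda_t^\pi$ gives $U(\pi,q)=\Rb(\pi)$. Exact quantiles give $\Delta=0$. If every $F_t(\cdot\mid x)$ has a density bounded by $\bar f$, then $\Delta(\pi)\le\Gamma\bar f\,\E\max_{t,\pm}(\hat Q_t^\pm-Q_t^\pm)^2$.
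\end{lemma}

\begin{proof}
For $W$ feasible in $\Rs$, we have $-(1-\Gamma^{-1})o_t\le W-1/e_t\le(\Gamma-1)o_t$, and so
\[
\E[I_t(W-1/e_t)r^\pi]=\E[I_t(W-1/e_t)(r^\pi-q)]\le\Theta_t(\varphi(r^\pi-q)).
\]
Since $1/e_t=1+o_t$, summing over $t$ proves the first claim. For $q=\lambda_t$, the $t$th summand of $U$ equals $\lambda_t+\Psi_t^\pi(\lambda_t)$, which proves the second.

With exact quantiles, $q=\hat q^\pi$ is a conditional $\Gamma/(1+\Gamma)$-quantile of $r^\pi$. Take $W=a_t+(b_t-a_t)u$, where $u=1$ on $\{r^\pi>q\}$, $u=0$ on $\{r^\pi<q\}$, and $u\in[0,1]$ is chosen on ties so that $\E[u\mid T,X]=1/(1+\Gamma)$. This $W$ is feasible and attains equality above. Finally,
\begin{equation}\label{eq:split}
\varphi(r^\pi-\hat q^\pi)=d_+^\pi\,\varphi(Y-\hat Q^+)+d_-^\pi\,\varphi(\hat Q^--Y).
\end{equation}
The conditional mean of each loss on the right is minimized at the exact quantile, and its second derivative in the threshold is at most $\Gamma\bar f$. Taylor's theorem and \eqref{eq:basic} give the last claim.
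\end{proof}

\section{Proofs of the upper bounds}

\subsection{Tail inequalities}

We use two standard facts. Let $\mathcal G$ be a class with $0\le g\le F\le M$ and $\sup_g\E g^2\le\sigma^2\le\E F^2$, and let $S=\sup_g|(\E_n-\E)g|$.
\begin{enumerate}
\item[(F1)] \citep[Corollary 5.1]{CCK} Suppose that, for every finitely supported $Q$ and $0<u\le1$, the $L^2(Q)$ covering number of $\mathcal G$ at radius $u\|F\|_{L^2(Q)}$ is at most $(A/u)^V$, where $A\ge3$ and $V\ge1$. Then $\E S\le C\{\sigma\sqrt{V\Lambda/n}+MV\Lambda/n\}$, with $\Lambda=\log(A\|F\|_2/\sigma)$.
\item[(F2)] (Talagrand's inequality; \citealp{Bou}) $S\le C\{\E S+\sigma\sqrt{x/n}+Mx/n\}$ with probability at least $1-\exp(-x)$. Integrating gives the same bound on $\|S\|_{L^p}$ with $x=p\ge1$.
\end{enumerate}

In the next two lemmas, $G$ and $\tau$ are numbers such that
\begin{equation}\label{eq:eta}
1\le G\le2\Gamma^2,\qquad\tau\ge1,\qquad \eta:=\sqrt{\frac{GD}{\nu n\tau}}\le1 .
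\end{equation}
Let $\mathcal H_\pm$ be the class of functions $(r^\pi(t,x,y)-\lambda_t)_\pm$, with $\pi\in\Pi$ and $\lambda\in[-1,1]^m$.

\begin{lemma}[Relative deviations]\label{lem:hinge}
Let $(T,X,Y,w)$ be any random vector with $|Y|\le1$, $0\le w\le2G/\nu$ and $\E w\le4mG\tau$. For $n$ independent copies, put
\[
Z=\sup_{h\in\mathcal H_+\cup\mathcal H_-}\frac{\sum_t|(\E_n-\E)[I_twh]|}{\tau+\E[wh]} .
\]
Under Assumption~\ref{a3}, $\|Z\|_{L^D}\le C\eta$.
\end{lemma}

\begin{proof}
Changing the signs of $Y$ and $\lambda$ exchanges the two classes, so we consider only $\mathcal H_+$.

\emph{Step 1: weighted indicators.} Let $\mathcal C$ be a class of sets of VC dimension at most $C(v+m)$, and let
\[
Z(\mathcal C,w)=\sup_{E\in\mathcal C}\frac{|(\E_n-\E)[w\ind_E]|}{\tau+\E[w\ind_E]} .
\]
Then $\tau Z(\mathcal C,w)$ is the supremum $S$ for the functions $g=\tau w\ind_E/(\tau+\E[w\ind_E])$. These have envelope $w\le M:=2G/\nu$ and satisfy $\E g^2\le\sigma^2:=\min(M\tau,\E w^2)$. We may assume $\E w^2>0$. Since $\E w^2\le4mGM\tau$, we get $\E w^2/\sigma^2\le4mG$.

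By \citet{Hau}, a class of sets of VC dimension $V$ has $L^2$ covering numbers at most $(C/u)^{CV}$ under any probability measure. Apply this under the measure proportional to $w^2\,dQ$, and discretize the scalar factor in $g$, which lies in $[0,1]$. This verifies the hypothesis of (F1) with $A=C$ and $V=C(v+m)$, and then $\Lambda\le C\ell$. Now (F1) and (F2) give $\|S\|_{L^D}\le C(\sqrt{M\tau D/n}+MD/n)\le C\tau\eta$. Thus $\|Z(\mathcal C,w)\|_{L^D}\le C\eta$. The same holds for the weight $w|Y|$.

\emph{Step 2: level sets.} For $u\in[0,1]$ let $z(u)=(u-\pi_0(T\mid X))Y-\lambda_T$, so that $h=z(\pi(T\mid X))_+$. Integrate the derivative of $z(u)_+$ from the endpoint of $[0,1]$ at which $z$ is smaller. This gives
\[
h=\int_0^2\ind_{E_u}\,du+|Y|\int_0^1\ind_{E'_u}\,du,
\]
where
\begin{align*}
E_u&=\{z(0)>u\}\cap\{z(1)>u\},\\
E_u'&=\{z(u)>0\}\cap\big(\{Y>0,\ \pi(T\mid X)>u\}\cup\{Y<0,\ \pi(T\mid X)\le u\}\big).
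\end{align*}
Each set $\{z(u)>u'\}$ is the positivity set of a function in the span of $Y$, $\pi_0(T\mid X)Y$ and $I_0,\dots,I_{m-1}$. Such sets have VC dimension at most $m+2$. By Assumption~\ref{a3} and Sauer's lemma, the classes $\mathcal C=\{E_u\}$ and $\mathcal C'=\{E'_u\}$, indexed by $(u,\pi,\lambda)$, have VC dimension at most $C(v+m)$.

Let $Z'=\max\{Z(\mathcal C,w),Z(\mathcal C',w|Y|)\}$. All the integrands are nonnegative, so integrating over $u$ gives
\begin{equation}\label{eq:rel}
|(\E_n-\E)[wh]|\le Z'(3\tau+\E[wh])\qquad\text{for all }h\in\mathcal H_+ .
\end{equation}

\emph{Step 3: summing over treatments.} Setting $\lambda_t=1$ makes $h$ vanish on $\{T=t\}$. Hence $h\ind\{T\in J\}\in\mathcal H_+$ for every set $J$ of treatments. Apply \eqref{eq:rel} with $J=\{t:(\E_n-\E)[I_twh]\ge0\}$ and with its complement. Adding the two bounds gives $Z\le6Z'$.
\end{proof}

Since $D\ge\max\{1,\log(1/\delta)\}$, Markov's inequality gives $Z\le C\eta$ outside an event of probability $\delta/100$. The same is true of any conditional expectation of $Z$, by Jensen's inequality. Each proof below discards fewer than $100$ such events.

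\begin{lemma}[Doubly robust deviations]\label{lem:dr}
Let $\gamma_0,\dots,\gamma_{m-1}\in[0,G]$ and $\tau\ge1+G\cE_1$. Let $\mathcal H$ be $\mathcal H_+$, $\mathcal H_-$, $\{d_+^\pi\phi:\pi\in\Pi\}$ or $\{d_-^\pi\phi:\pi\in\Pi\}$, where $\phi(t,x,y)\in[0,2]$ is fixed and $1$-Lipschitz in $y$. With probability at least $1-3\delta/100$, all $h\in\mathcal H$ satisfy
\[
\sum_t\gamma_t|\hat\Theta_t(h)-\Theta_t(h)|\le C\eta\Big(\tau+\sum_t\gamma_t\Theta_t(h)\Big)+2G\cE_2 .
\]
For $\hat\Theta_t(h)=\E_n[I_to_th]$, this holds with $\cE_1=\cE_2=0$.
\end{lemma}

\begin{proof}
Each $h$ takes values in $[0,2]$ and is $|d^\pi(t,x)|$-Lipschitz in $y$. Hence $|F_th-\hat F_th|\le|d^\pi(t,\cdot)|\,\omega_t$. Since $\Theta_t(h)=\E[(1-e_t)F_th]$ and $e_t\hat o_t=(1-e_t)+(e_t/\hat e_t-1)$,
\[
\E\hat\Theta_t(h)-\Theta_t(h)=\E[(e_t/\hat e_t-1)(F_th-\hat F_th)].
\]
By \eqref{eq:basic}, these biases contribute at most $2G\cE_2$ in total.

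To handle the fluctuations, attach auxiliary variables to each observation. Draw $Y'\sim\hat F_T(\cdot\mid X)$, draw an independent uniform treatment $T''$, and draw $Y''\sim\hat F_{T''}(\cdot\mid X)$. Consider the three vectors
\[
(T,X,Y,\gamma_T\hat o_T),\qquad(T,X,Y',\gamma_T\hat o_T),\qquad(T'',X,Y'',m\gamma_{T''}\ind\{T''\ne T\}).
\]
Given the observation, their terms $I_twh$ have conditional means $\gamma_tI_t\hat o_th$, $\gamma_tI_t\hat o_t\hat F_th$ and $\gamma_t(1-I_t)\hat F_th$. These are the three parts of $\gamma_t\hat\Theta_t(h)$.

Each weight is at most $G/\nu$, because $m\le1/\nu$. Using $e_t\hat o_t\le1-e_t+\zeta_t$, each weight has mean at most $G(m+\cE_1)\le2mG\tau$. The same inequality, with $h\le2$ and $\hat F_th\le F_th+\omega_t$, gives in all three cases
\[
\E[wh]\le\sum_t\gamma_t\Theta_t(h)+2G\cE_1\le\sum_t\gamma_t\Theta_t(h)+2\tau .
\]
Apply Lemma~\ref{lem:hinge} to each vector, and call the resulting suprema $Z_1,Z_2,Z_3$. For the classes $\{d^\pi_\pm\phi\}$, first absorb $\phi$ into the weight, replace the outcome by $1$, and take $\lambda=0$. Conditioning on the data yields
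\[
\sum_t\gamma_t|\hat\Theta_t(h)-\E\hat\Theta_t(h)|\le\sum_{k=1}^3\E[Z_k\mid\text{data}]\Big(3\tau+\sum_t\gamma_t\Theta_t(h)\Big),
\]
which proves the claim. With known propensities there is no bias and only the first vector is needed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

If $\nu ns<C\kappa D$, then $\rho_n\ge cs$ and the regret bound follows from $|\Rb|\le2s$. So assume $\nu ns\ge C\kappa D$. Then $\nu n\ge CD$, and \eqref{eq:eta} holds with $G=\kappa$ and $\tau=s$. For these values $\eta s=\rho_n$.

The variable $I_ta_t/A_t$ has mean one and lies in $[0,1/\nu]$. By Chernoff's bound, $\E_n[I_ta_t]\ge A_t/2$ for all $t$, outside an event of probability $m\exp(-\nu n/8)\le\delta/2$. Evaluate the empirical version of Lemma~\ref{lem:root}(i) at $\lambda_t^\pi$, where $\E\psi_t^\pi(\lambda_t^\pi)=0$. This gives
\[
|\Rh(\pi)-\Rb(\pi)|\le2\sum_t|(\E_n-\E)\psi_t^\pi(\lambda_t^\pi)|/A_t .
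\]
The weights $b_T/A_T$ and $a_T/A_T$ are at most $\kappa/\nu$ and have mean at most $m\kappa$. Apply Lemma~\ref{lem:hinge} with the first weight to the positive parts, and with the second to the negative parts. With probability at least $1-\delta$, for all $\pi\in\Pi$,
\[
|\Rh(\pi)-\Rb(\pi)|\le C\eta\Big(2s+\sum_t\E|\psi_t^\pi(\lambda_t^\pi)|/A_t\Big)\le6C\eta s,
\]
by Lemma~\ref{lem:root}(ii). The excess of $\hat\pi$ is at most twice this bound.\qed

\subsection{Proof of Theorem~\ref{thm:dr}}

Take $G=2\kappa$ and $\tau=s+2\kappa\cE_1$. Since $\beta\ge\Gamma/2$, we have $\Gamma/A_t\le G$. For $\pi\in\Pi$ and $\lambda\in[-1,1]^m$, let
\[
\Phi(\lambda)=\sum_t|\Psi_t^\pi(\lambda_t)|/A_t,\qquad \Xi(\lambda)=\sum_t|\hat\Psi_t^\pi(\lambda_t)-\Psi_t^\pi(\lambda_t)|/A_t .
\]
Apply Lemma~\ref{lem:hinge} with $w=1/A_T$ to the first term of \eqref{eq:Psi}. Apply Lemma~\ref{lem:dr} with $\gamma_t=\Gamma^{\pm1}/A_t$ to the other two terms. The means that appear in these bounds add up to $\sum_t\E|\psi_t^\pi(\lambda_t)|/A_t$.

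Because $\psi_t^\pi$ is pointwise monotone, $\E|\psi_t^\pi(\lambda_t)-\psi_t^\pi(\lambda_t^\pi)|=|\Psi_t^\pi(\lambda_t)|$. So that sum is at most $4s+\Phi(\lambda)$. With probability at least $1-\delta$, therefore, all $\pi$ and $\lambda$ satisfy
\[
\Xi(\lambda)\le C\eta\{\tau+\Phi(\lambda)\}+8\kappa\cE_2\le\chi+\tfrac12\Phi(\lambda),\qquad\chi:=C\eta\tau+8\kappa\cE_2,
\]
where the last step uses the condition on $n$.

Let $\hat\lambda_t$ minimize $|\hat\Psi_t^\pi|$. Then $|\hat\Psi_t^\pi(\hat\lambda_t)|\le|\hat\Psi_t^\pi(\lambda_t^\pi)|$ and $\Phi(\lambda^\pi)=0$, so
\[
\Phi(\hat\lambda)\le\Xi(\hat\lambda)+\Xi(\lambda^\pi)\le2\chi+\tfrac12\Phi(\hat\lambda).
\]
By Lemma~\ref{lem:root}(i), $|\hat R^{\rm dr}(\pi)-\Rb(\pi)|\le\Phi(\hat\lambda)\le4\chi$.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

Take $G=\Gamma$ and $\tau=1+\Gamma\cE_1$. We have $|\Rs|\le2$, and the benchmark in the theorem is at least $\inf_\Pi\Rs$. The claim is therefore trivial unless $\eta$ is below a small universal constant, which we now assume.

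Write $r^\pi=r^\pi_+-r^\pi_-$, and note that $\sum_t\{\E[I_t|r^\pi|]+\Theta_t(|r^\pi|)\}\le2$. It follows that $\sum_t\Theta_t(\varphi(r^\pi-q))\le U(\pi,q)+2$. We bound the error in each term of $\hat U$ as follows.
\begin{itemize}
\item For $\E[I_tr^\pi]$, use Lemma~\ref{lem:hinge} with $w=1$. For $\Theta_t(r^\pi)$, use Lemma~\ref{lem:dr} with $\gamma_t=1$.
\item For the last term with $q=\lambda_t$, use Lemma~\ref{lem:dr} on $\mathcal H_+$ with $\gamma_t=\Gamma-1$, and on $\mathcal H_-$ with $\gamma_t=1-\Gamma^{-1}$.
\item For the last term with $q=\hat q^\pi$, use \eqref{eq:split} and Lemma~\ref{lem:dr} with $\gamma_t=\Gamma$ and $\phi=\varphi(\pm(y-\hat Q^\pm))/\Gamma$.
\end{itemize}
With probability at least $1-\delta$, all admissible pairs then satisfy
\[
|\hat U-U|\le C\eta(\tau+U_+)+C\Gamma\cE_2\le\chi+\tfrac12U_+,\qquad\chi:=C(\eta\tau+\Gamma\cE_2).
\]
Since $\hat U(\tilde\pi,\tilde q)\le\hat U(\pi_0,0)=0$, we get $U(\tilde\pi,\tilde q)_+\le2\chi$. The error at $(\tilde\pi,\tilde q)$ is thus at most $2\chi$. At any pair with $U\le0$ it is at most $\chi$. Such pairs determine $\inf U$, because $U(\pi_0,0)=0$. Hence $U(\tilde\pi,\tilde q)\le\inf U+3\chi$, and Lemma~\ref{lem:dual} completes the proof.\qed

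\section{Proofs of the lower bounds}

Except in Section~\ref{app:dr}, $T$ is independent of $X$ and $\Pb(T=t)=\nu$ for $t\ge1$. The control $t=0$ receives the remaining probability, which is at least $\nu$. For $t\ge1$, Lemma~\ref{lem:root} then says that $\lambda_t^\pi$ is the unique root of
\begin{equation}\label{eq:exp}
\E[\kappa(r^\pi-\lambda)_+-(r^\pi-\lambda)_-\mid T=t].
\end{equation}

\subsection{A testing problem}

Let $k=\lfloor v/2\rfloor$. For an integer $K$, let $\mathcal J=\{1,\dots,K\}\times\mathbb Z_{m-1}$, and suppose that $L=|\mathcal J|=K(m-1)\ge2$. Let $X=(i,x_1,x_2)$ be uniform on $\{1,\dots,k\}\times\mathcal J$, and call $i$ its block. For $t\ge1$ define the label $\lab(t,x)=(x_1,x_2-t)\in\mathcal J$. For $j\in\mathcal J^k$, let
\[
\pi_j(t\mid x)=\ind\{\lab(t,x)=j_i\}\qquad(t\ge1),
\]
and let $\pi_j$ assign control if no label matches. It assigns each $t\ge1$ to a fraction $1/L$ of the population.

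This class satisfies Assumption~\ref{a3}, even after adding the all-control and the uniform policy. Indeed, among any $2k+1$ points $(t,x)$, three lie in one block $i$. For $t\ge1$, the values of $j_i$ with $\pi_j(t\mid x)=1$ form a singleton. For $t=0$, the values with $\pi_j(0\mid x)=0$ form a row $\{x_1\}\times\mathbb Z_{m-1}$. Any two such sets are nested or disjoint, so three of them produce at most four membership patterns. This count includes membership in none, which is the pattern of the all-control policy. The empty and full level sets add at most two more patterns, so the three points are not shattered.

Let $p\le1/2$ and $\theta\in\mathcal J^k$. Whenever $T\ge1$ we observe a bit $\xi$ with
\[
\Pb_\theta(\xi=1\mid T,X)=p\big(1-\epsilon\ind\{\lab(T,X)=\theta_i\}\big),\qquad
\epsilon^2=\min\Big\{\frac14,\frac{K\{k\log L+\log(1/\delta)\}}{36\,p\nu n}\Big\}.
\]
Let $\err(j,\theta)$ be the fraction of blocks with $j_i\ne\theta_i$. Among units with $T=t$ to which $\pi_j$ also assigns $t$, the bit has mean $p\{1-\epsilon+\epsilon\err(j,\theta)\}$.

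\begin{lemma}\label{lem:test}
For every estimator $\hat\jmath$ there is a $\theta$ with $\Pb_\theta(\err(\hat\jmath,\theta)\ge1/20)\ge\delta$.
\end{lemma}

\begin{proof}
An observation has $T\ge1$, a given block and a given label with probability $\nu/(kK)$.

Suppose first that $k\log L\ge\log(1/\delta)$. Fix a block $i$ and the other coordinates of $\theta$. Let $P_g$ be the law of the sample when $\theta_i=g$, and let $Q$ be its law when block $i$ is unperturbed. Then
\[
\E_Q(dP_g/dQ)^2\le\{1+2p\nu\epsilon^2/(kK)\}^n\le\sqrt L .
\]
By Cauchy--Schwarz,
\[
\frac1L\sum_gP_g(\hat\jmath_i=g)\le\frac1L\Big\{\sum_g\E_Q(dP_g/dQ)^2\Big\}^{1/2}\le L^{-1/4}<0.85 .
\]
For uniform $\theta$, it follows that $\E\err\ge0.15$, and so $\Pb(\err\ge1/20)\ge1/10\ge\delta$.

Otherwise take two distinct constant vectors $\theta,\theta'$. They satisfy $\err(j,\theta)+\err(j,\theta')\ge1$ for every $j$. Bounding each Bernoulli divergence by its $\chi^2$ divergence gives $\mathrm{KL}\le6np\nu\epsilon^2/K\le\frac13\log(1/\delta)$. The Bretagnolle--Huber inequality states that $P(E)+P'(E^c)\ge\frac12\exp(-\mathrm{KL})$ for every event $E$. Under one of the two laws, therefore, $\err\ge1/2$ with probability at least $\delta^{1/3}/4\ge\delta$.
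\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(i)}

Take $p=1/2$ and $K=\lceil(\kappa+1)/(m-1)\rceil$. Then $\kappa/s\le K\le5\kappa/s$ and $L\ge\max(\kappa+1,m-1)$, which implies $\log L\ge\ell/3$. Let $\Pi=\{\pi_j\}$ and let the baseline be all-control. Set $Y=\xi$ if $T\ge1$, and $Y=0$ otherwise.

The control arm contributes zero to $\Rb$. Given $T=t\ge1$, the variable $r^{\pi_j}$ is Bernoulli with mean $u=\{1-\epsilon+\epsilon\err(j,\theta)\}/(2L)$. By \eqref{eq:exp}, $\lambda_t^{\pi_j}=\kappa u/\{1+(\kappa-1)u\}$. This function of $u$ has derivative at least $\kappa/4$ on $[0,1/\kappa]$. Therefore
\[
\Rb(\pi_j)-\Rb(\pi_\theta)\ge(m-1)\,\frac\kappa4\,\frac{\epsilon\err(j,\theta)}{2L}=\frac{\kappa\epsilon\err(j,\theta)}{8K}\ge\frac{s\,\epsilon\err(j,\theta)}{40}.
\]
Lemma~\ref{lem:test} and the value of $\epsilon$ give the stated bound.

To include the baseline when $m=2$, let $\pi_0$ be uniform and $\Pi=\{\pi_j\}\cup\{\pi_0\}$. Take $p=1/2$ and $K=L=\lceil2\kappa\rceil+1$. Set $Y=(1+\xi)/2$ if $T=1$, and $Y=0$ otherwise. Given $T=1$, we have $2r^{\pi_j}=Y$ where $\pi_j$ treats, and $2r^{\pi_j}=-Y$ elsewhere. Let $y_1,y_0\in[1/2,3/4]$ be the means of $Y$ on these two sets, given $T=1$. The function \eqref{eq:exp} is linear for $|2\lambda|\le1/2$, and solving gives
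\[
2\Rb(\pi_j)=\frac{\kappa y_1-(L-1)y_0}{\kappa+L-1}\in[-\tfrac7{16},0),
\]
where the range follows from $2\kappa\le L-1\le3\kappa$. Every $\pi_j$ thus beats $\pi_0$, so we may assume that the learner returns some $\pi_j$. The sum $y_1+(L-1)y_0$ does not depend on $j$, and $y_1$ exceeds its value at $j=\theta$ by $\epsilon\err(j,\theta)/4$. Hence $\Rb(\pi_j)-\Rb(\pi_\theta)\ge\epsilon\err(j,\theta)/32$. Since $K\ge\kappa$, $\log L\ge\ell$ and $s\le2$, Lemma~\ref{lem:test} again gives the bound.\qed

\subsection{Proof of Theorem~\ref{thm:lower}(ii)}

By part (i), we may assume that $m$ exceeds a large universal constant. It then suffices to show that
\begin{equation}\label{eq:many}
\frac{cs}{\log m}\min\Big\{1,\sqrt{\frac{m\kappa\log m}{s\nu n}}\Big\}
\end{equation}
is unavoidable, because this is at least $c\ell^{-1}\min\{s,\sqrt{\kappa sm\ell/(\nu n)}\}$.

\emph{Construction.} Let $J=m-1$, identify the treatments $t\ge1$ with $\mathbb Z_J$, and put
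\[
g=\lceil J/\kappa\rceil,\quad p=\frac1{8\max(J,\kappa)},\quad u=\kappa p,\quad w=\frac1{4\kappa},\quad H=1-p-w+u,\quad\lambda^\circ=\frac{3u}{4H}.
\]
Since $\kappa\ge2$, we have $u,w\le1/8$ and $H\in[7/8,9/8]$. Hence $\lambda^\circ\in[2u/3,6u/7]$. Also $g\le1/(4u)$, so $g\lambda^\circ\le1/4$.

Let $X$ be uniform on $\{1,2\}\times\{0,1\}\times\mathbb Z_J$ and let the baseline be all-control. There are two policies, $\pi_1$ and $\pi_2$. Policy $\pi_i$ assigns $z$ at $(i,0,z)$, randomizes uniformly over $z,\dots,z+g-1$ at $(i,1,z)$, and assigns control elsewhere. The class has at most six level sets, so its VC-major dimension is at most two.

Given parameters $\theta_{it}\in[-1,1]$ and $\epsilon\le1$, define the outcomes under treatment $t\ge1$ as follows.
\begin{itemize}
\item At $(i,0,t)$, the outcome is $1$ with probability $2Jp(1+\epsilon\theta_{it})$, and $1/2$ with probability $2Jp(1-\epsilon\theta_{it})$.
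\item At the $g$ points $(i,1,z)$ where $\pi_i(t\mid x)=1/g$, the outcome is $g\lambda^\circ$ with probability $4Jw/g\le1$.
\end{itemize}
All other outcomes, including those under control, are zero. Given $T=t$, the variable $r^{\pi_i}$ equals $1$ or $1/2$ with probabilities $p(1\pm\epsilon\theta_{it})/2$, equals $\lambda^\circ$ with probability $w$, and is otherwise zero. On $[0,1/2]$, the function \eqref{eq:exp} is
\[
u\epsilon\theta_{it}/4-(H+w)(\lambda-\lambda^\circ)_++(H+\tfrac14)(\lambda-\lambda^\circ)_- .
\]
The root of this expression is within $2u/7$ of $\lambda^\circ$, so it lies in $[0,1/2]$. Thus
\[
\lambda_t^{\pi_i}=\lambda^\circ+u\epsilon(c_+\theta_{it}+c_-|\theta_{it}|),\qquad c_\pm=\frac18\Big(\frac1{H+w}\pm\frac1{H+1/4}\Big),
\]
and $c_-\ge c$ because $w\le1/8$.

\emph{Priors.} Let $N$ be the least even integer with $2^N\ge4J$, and take $\epsilon^2=\min\{1,N/(12p\nu n)\}$. There are probability measures $\mu_0,\mu_1$ on $[-1,1]$ with equal moments up to order $N$ and $\int|\theta|\,d(\mu_1-\mu_0)\ge c/N$. This is Lemma~1 of \citet{CL}, combined with Bernstein's lower bound for polynomial approximation of $|\theta|$. The first prior draws all parameters independently, with $\theta_{1t}\sim\mu_1$ and $\theta_{2t}\sim\mu_0$. The second prior exchanges the two measures.

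Under these priors, $\Rb(\pi_1)-\Rb(\pi_2)$ has mean $+M$ and $-M$ respectively, where $M\ge cJu\epsilon/N$. Its variance is at most $2J(u\epsilon)^2$. For large $J$, Chebyshev's inequality places it within $M/2$ of its mean with probability at least $9/10$.

\emph{Indistinguishability.} Condition on the data with the outcome values $1$ and $1/2$ merged. The law of these merged data does not depend on $\theta$. What remains is a string of signs for each pair $(i,t)$, and these strings are independent under either prior. The length $n'$ of a string has law $\mathrm{Bin}(n,p\nu)$.

Given $\theta_{it}$, a string $\sigma$ has density $\prod_l(1+\epsilon\theta_{it}\sigma_l)$ with respect to the uniform law. Expand this product and use Parseval's identity and the matched moments. The total variation distance between the two mixtures of one string is then at most $\{\sum_{j>N}\binom{n'}j\epsilon^{2j}\}^{1/2}$. For $j>N$ we have $\E\binom{n'}j\epsilon^{2j}\le(3np\nu\epsilon^2/j)^j\le4^{-j}$. By Jensen's inequality, the two laws of the full data are within $2J\cdot2^{-N}\le1/2$ in total variation.

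Under one of the priors, the learner therefore picks the policy with the larger mean criterion with probability at least $1/4$. Its excess is then at least $M/2$ with probability at least $1/4-1/10>\delta$, and some fixed $\theta$ inherits this. Finally, $Ju\ge s/16$, $1/p\ge4m\kappa/s$ and $N\asymp\log m$, so $M/2$ is at least \eqref{eq:many}.\qed

\subsection{Proof of Proposition~\ref{prop:drlower}}\label{app:dr}

Let $X$ be uniform on $[0,1]$, and let $S_1,S_2$ be disjoint intervals of length $\sigma=1/(4\kappa)$. Policy $\pi_j$ treats exactly on $S_j$, and the baseline never treats. Outcomes are zero under control and Bernoulli with mean $\mu(x)$ under treatment. The estimates $\hat e,\hat F$ are those of the reference law, in which $e_1=2\nu$ and $\mu=1/2$.

To perturb $S_j$, divide it into $N$ equal cells. In each cell let $\xi(x)=1$ on one half and $\xi(x)=-1$ on the other, with independent uniformly random orientations. On $S_j$ set
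\[
e_1=2\nu(1+\zeta\xi),\qquad\mu=(1+\omega\xi-\zeta\omega)/2 .
\]
Both propensities remain at least $\nu$. The errors satisfy $\zeta_t\le\zeta$, $\omega_1\le\omega$ and $\omega_0=0$, and they vanish off $S_j$. Hence $\kappa\cE_1\le1$ and $\kappa\cE_2\le\zeta\omega$.

Averaged over $\xi=\pm1$, the quantities $e_1$ and $e_1\mu$ equal their reference values $2\nu$ and $\nu$. So the mixture over orientations agrees with the reference law unless two observations fall in the same cell. For large $N$, the mixtures for $j=1$ and $j=2$ are within $1/2$ in total variation. For some $j$ and some orientations, the learner thus returns $\pi_{3-j}$ with probability at least $1/4$.

It remains to bound the gap. By Lemma~\ref{lem:root}, $\Rb(\pi_l)=P_+/(P_++P_-)$, where
\[
P_+=\E[e_1b_1\mu\ind_{S_l}],\qquad P_-=\E[e_1a_1(1-\mu\ind_{S_l})].
\]
Under the reference law both policies have the same values, with $P_+\le\alpha/8$ and $7\alpha/8\le P_-\le2\alpha$. Now $e_1b_1=\Gamma-(\Gamma-1)e_1$ and $e_1a_1=\Gamma^{-1}+(1-\Gamma^{-1})e_1$. The perturbation preserves $\E e_1$ and $\E[e_1\mu\ind_{S_j}]$, and it lowers $\E[\mu\ind_{S_j}]$ by $h=\sigma\zeta\omega/2$. It therefore leaves $\Rb(\pi_{3-j})$ unchanged. For $\pi_j$, it lowers $P_+$ by $\Gamma h$ and raises $P_-$. In terms of the reference values,
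\[
\Rb(\pi_{3-j})-\Rb(\pi_j)\ge\frac{\Gamma hP_-}{(P_++P_-)^2}\ge\frac{c\,\Gamma h}{\alpha}\ge c\kappa h=\frac{c\,\zeta\omega}8 .
\]
This proves the proposition.\qed

\subsection{Proof of Proposition~\ref{prop:sharplower}}

Use the testing problem with $K=2$ and $p=1/(1+\Gamma)$, so that $L\ge m$. Let $\pi_0$ be all-control and $\Pi=\{\pi_j\}\cup\{\pi_0\}$. Set $Y=\xi$ if $T\ge1$, and $Y=1$ otherwise. For every $\theta$, exact quantiles are $Q_0^\pm=1$ and $Q_t^\pm=0$ for $t\ge1$, so knowing them reveals nothing about $\theta$. Lemma~\ref{lem:dual} gives
\[
\Rs(\pi_j)=\tfrac12\big[\beta p\{1-\epsilon+\epsilon\err(j,\theta)\}-1\big].
\]
Since $1/2\le\beta p<1$, every $\pi_j$ beats $\pi_0$, and $\Rs(\pi_j)-\Rs(\pi_\theta)\ge\epsilon\err(j,\theta)/4$. Lemma~\ref{lem:test} completes the proof.\qed

\end{document}
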